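# Tight Runtime Bounds and a Limit Law for Multi-Objective Evolutionary Algorithms Started from the Optima of Each Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

When the initial population contains the optimum of each objective, the SEMO and GSEMO with uniform crossover are known to optimize OneMinMax and COCZ in $O(n^{4/3}\log^{4/3}n)$ function evaluations. For crossover rates $p_c$ bounded away from $0$ and $1$, we improve this to $O(n^{4/3})$ in expectation and to $O(n^{4/3}\log^{1/3}n)$ with probability $1-o(n^{-1})$. Both bounds are tight, on OneMinMax when starting from just the two optima, and on COCZ for a particular initial population. For OneMinMax started from the two optima with fixed $p_c$, we further prove that the runtime divided by $n^{4/3}$ converges in distribution. The leading constant of the expected runtime is proportional to $(p_c(1-p_c)^2)^{-1/3}$, so the asymptotically best fixed crossover rate is $1/3$. For the NSGA-II with uniform parent selection and any population size $N\ge4(n+1)$, the same initialization gives an expected $O(N^{4/3})$ evaluations on both benchmarks.

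## 1 Introduction

A multi-objective evolutionary algorithm (MOEA) need not start from random solutions. The objectives can often be optimized separately at low cost, and the resulting optima can be placed in the initial population. Such seeding has mostly been studied experimentally (Friedrich & Wagner, 2015).

Anonymous (2027) recently proved that it speeds up standard algorithms. Given the two optima, the (G)SEMO with uniform crossover computes the Pareto fronts of OneMinMax and COCZ in $O(n^{4/3}\log^{4/3}n)$ evaluations, in expectation and with probability $1-o(n^{-1})$. The classic mutation-based version with a random start needs $\Theta(n^2\log n)$. That work contains no lower bound, so it remained open whether the exponent $4/3$ describes the algorithm or only the analysis.

**Our Contribution.** We show that the exponent is correct and remove the logarithmic factor from the expected runtime. Let $T$ be the runtime, and let the crossover rate $p_c$ be bounded away from $0$ and $1$.

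- **Upper bound (Theorem 1).** On both benchmarks and from every initial population containing the two optima, the (G)SEMO has $\mathrm E[T]=O(n^{4/3})$. Moreover, $\Pr[T>\lambda n^{4/3}]\le Ce^{-c\lambda^3}$ for $\lambda\le n^{1/20}$.
- **Lower bound (Theorem 7).** On OneMinMax started from $\{0^n,1^n\}$, and on COCZ started from a particular population containing the optima, $\Pr[T>\lambda n^{4/3}]\ge e^{-C\lambda^3}$ for $1\le\lambda\le n^{1/20}$. In these cases $\mathrm E[T]=\Theta(n^{4/3})$, and a success probability of $1-o(n^{-1})$ takes a budget of $\Theta(n^{4/3}\log^{1/3}n)$.
- **Limit law (Theorem 12).** On OneMinMax started from $\{0^n,1^n\}$ with fixed $p_c$, the ratio $T/n^{4/3}$ converges in distribution, and
$$\mathrm E[T]=(1+o(1))\,\frac{\gamma\,n^{4/3}}{\big(v^2p_c(1-p_c)^2\big)^{1/3}}.$$
Here $\gamma$ is an absolute constant, and $v$ depends only on the mutation operator.
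- **NSGA-II (Theorem 15).** The upper bound extends to the NSGA-II with uniform parent selection. It gives an expected $O(N^{4/3})$ evaluations for every population size $N\ge4(n+1)$.

## 2 Preliminaries

Asymptotics refer to the string length $n$, which we take sufficiently large. *With high probability* (w.h.p.) means with probability $1-o(1)$. Throughout, $p_c$ and $1-p_c$ are $\Omega(1)$, and unspecified constants may depend on these bounds.

### 2.1 The OneMinMax and COCZ Benchmarks

We maximize functions $f\colon\{0,1\}^n\to\mathbb R^2$. An individual $y$ *weakly dominates* $x$ if $f(y)\ge f(x)$ in both coordinates, and *strictly dominates* $x$ if in addition $f(y)\ne f(x)$. Individuals that nothing strictly dominates are *Pareto-optimal*, and their objective vectors form the *Pareto front*.

Let $L=n$ for OneMinMax (Giel & Lehre, 2010) and $L=\lceil n/2\rceil$ for COCZ (Laumanns et al., 2004). The *level* $\operatorname{lv}(x)$ is the number of ones in the last $L$ positions of $x$. If the other positions contain $g(x)$ ones, then both benchmarks are given, up to the order of the objectives, by
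$$f(x)=\big(g(x)+\operatorname{lv}(x),\ g(x)+L-\operatorname{lv}(x)\big).$$
Thus $x$ is Pareto-optimal exactly if $g(x)=n-L$. The single-objective optima are the Pareto optima of levels $0$ and $L$.

A level is *covered* if the population contains a Pareto optimum of this level, and $A$ denotes the current set of covered levels. A real interval is covered if all its integers are. The *runtime* $T$ is the number of offspring evaluated until $[0,L]$ is covered. The setting is symmetric under exchanging the levels $i$ and $L-i$.

### 2.2 The SEMO and GSEMO Multi-Objective Optimizers

We use the same algorithms as Anonymous (2027). The (G)SEMO keeps a population $P$ of pairwise incomparable individuals and creates one offspring per iteration.

With probability $p_c$, it draws two parents from $P$ uniformly and independently and applies *uniform crossover*, which copies each bit from a random parent. Otherwise it mutates one uniformly drawn parent. The SEMO (Laumanns et al., 2004) flips one random bit, and the GSEMO (Giel, 2003) flips each bit independently with probability $1/n$. Unless the offspring is strictly dominated by a member of $P$, it enters $P$ and displaces the members it weakly dominates.

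Individuals of the same level are comparable, so $P$ has at most one member per level. The set $A$ never shrinks.

### 2.3 The NSGA-II Multi-Objective Optimizer

The NSGA-II (Deb et al., 2002) keeps a multiset of $N$ individuals. In the variant considered here, each generation creates $N$ offspring independently, in the same way as the GSEMO. Of the resulting $2N$ individuals, $N$ survive. They are chosen first by smallest rank, then by largest crowding distance, and then at random.

Rank $1$ consists of those individuals that none of the $2N$ strictly dominates, and further ranks are defined recursively. To compute crowding distances, a rank is sorted by each objective. The first and last individual receive $\infty$, and every other one receives the normalized difference between the objective values of its two neighbors. The contributions of the two objectives are added.

### 2.4 Crossover, Rounds, and Rates

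Crossover of Pareto optima yields a Pareto optimum. Let two parents have levels $i$ and $k$, *midpoint* $\mu=(i+k)/2$, and Hamming distance $H$ on the last $L$ positions. Then $|i-k|\le H\le\min\{2\mu,L\}$, and the level of the offspring is distributed as $X=\mu+\mathrm{Bin}(H,\frac12)-H/2$. If $H=0$, then $X=\mu$. For $H\ge1$ we use three standard facts.

- **(C1)** We have $\Pr[|X-\mu|>a]\le2e^{-2a^2/H}$ (Hoeffding, 1963). In particular, $|X-\mu|\le\sqrt H$ with probability at least $\frac12$.
- **(C2)** For each integer $j$, we have $\Pr[X=j]\le H^{-1/2}$. By unimodality, also $\Pr[X=j]\le(1+\lfloor|j-\mu|\rfloor)^{-1}$.
- **(C3)** For each constant $b$ and all large $H$, every integer $j$ with $|j-\mu|\le b\sqrt H$ has $\Pr[X=j]=\Omega(H^{-1/2})$ (see Doerr & Winzen, 2014, Lemma 8).

For the (G)SEMO, let $M=n+1$, and call $M$ consecutive iterations a *round*. An event has *rate at least* $\rho$ if each offspring creation triggers it with conditional probability at least $\rho/M$. It then fails to occur in $s$ rounds with probability at most $e^{-\rho s}$. Our upper bounds use only the following property.

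> **(P)** Covered levels stay covered, and a Pareto-optimal offspring covers its level by the end of the round. If $i$ and $k$ are covered when a round starts, then during this round, mutation of a Pareto optimum of level $i$ has rate at least $1-p_c$. Crossover of Pareto optima of levels $i$ and $k$, in this order, has rate at least $p_c/M$.

On OneMinMax we also use *continuous time*. The $j$-th iteration then lasts $E_j/|A|$, where the $E_j$ are independent exponential variables of mean $1$. Each individual is mutated with intensity $1-p_c$, and each ordered pair is crossed with intensity $p_c/|A|$. Hence (P) holds with time units as rounds and intensities as rates.

## 3 Discussion of the Previous Theoretical Works

Qian et al. (2013) were the first to analyze an initialization with the single-objective optima. Their $O(n\log n)$ bound for COCZ concerns a different algorithm, which uses one-point crossover and always takes an optimum as one parent. Without crossover and without this selection rule, the seeded SEMO needs $\Theta(n^2)$ evaluations on COCZ (Li et al., 2016).

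The closest work is that of Anonymous (2027). Their Theorem 3 is, to our knowledge, the best previous bound in our setting, and their Theorem 9 gives $O(N^{4/3}\log^{4/3}n)$ for the NSGA-II. We take two ideas from them. One is to alternate between growing intervals by mutation and placing new points by crossover. The other is to use distant parents together with (C3) once the gaps are small. Their proof runs through logarithmically many stages with a common interval length. We let this length vary with the stage, so that both the durations and the failure probabilities form geometric series.

For mutation only and a random start, lower bounds of $\Omega(n^2\log n)$ are due to Bossek & Sudholt (2024) and Doerr et al. (2025). We follow the plan of the latter, which is to show that the population reaches linear size before the hard part of the front is reached. Our continuous time plays the role of their dummy individuals. Crossover requires different estimates, since it can halve the distance to an end of the front in a single step.

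Our limit process is a relative of the Kolmogorov–Johnson–Mehl–Avrami birth–growth model, whose cover times were studied by Chiu (1995). In our process, growth is one-sided and births depend on pairs of covered points.

## 4 Runtime of SEMO and GSEMO: Upper Bound

**Theorem 1.** *Consider the SEMO or GSEMO with uniform crossover and $p_c,1-p_c=\Omega(1)$ on OneMinMax or COCZ. Let the initial population contain both single-objective optima. Then $\mathrm E[T]=O(n^{4/3})$, and there are constants $c,C>0$ such that*
$$\Pr[T>\lambda n^{4/3}]\le Ce^{-c\lambda^3}\qquad\text{for all }0\le\lambda\le n^{1/20}.$$
*In particular, $T=O(n^{4/3}\log^{1/3}n)$ with probability $1-o(n^{-1})$.*

The intuition is as follows. In $\tau$ rounds, mutation turns a point into an interval of length about $\tau$, and two such intervals are crossed about $\tau^3/M$ times. This suggests $\tau\approx M^{1/3}$. When many pairs of intervals can serve the same target, shorter intervals suffice. This is the case at all scales except the coarsest ones and those next to the ends of the front.

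Fix a constant $\lambda_0>0$, and let
$$\lambda_0\le\lambda\le M^{1/20},\qquad\tau=\lambda M^{1/3}.$$
Let $K_0$ be a sufficiently large constant depending on $\lambda_0$. The implicit constants in Lemmas 5 and 6 do not depend on $\lambda_0$, $\lambda$, or $K$. The lemmas of this section assume only (P) and $M\ge L+1$. All lemmas of the paper are proved in the appendix.

**Lemma 2 (Growth).** *If level $i$ is covered and $\ell\ge1$, then $[i,i+\ell]\cap[0,3L/4]$ is covered after $O(\ell)$ rounds with probability at least $1-e^{-\ell}$. The same holds for $[i-\ell,i]\cap[L/4,L]$.*

We refer to this as *growing* $i$ by $\ell$.

**Definition 3.** An interval is *$g$-dense* if each of its real points is within distance $g$ of a covered level.

### 4.1 First Phase

A constant number of bisections spreads the population over the front.

**Lemma 4 (First Phase).** *For each constant $K\ge1$ there are constants $\varepsilon,c,C>0$ with the following property. If $\tau\le\varepsilon L$ and the levels $0$ and $L$ are covered, then $[0,L]$ is $L/(6K)$-dense after $C\tau$ rounds with probability at least $1-Ce^{-c\lambda^3}$.*

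### 4.2 Second Phase

The denser an interval is, the faster its central part fills.

**Lemma 5 (Filling).** *Let $r\le L/6$ and $K_0\le K\le\sqrt r$. If $[r/2,4r]$ is $(r/K)$-dense, then $[3r/4,3r]$ is covered after $O(\tau K^{-1/8})$ rounds with probability $1-O(e^{-\lambda^3}/K)$.*

We apply this at geometrically decreasing distances from level $0$.

**Lemma 6 (Second Phase).** *Let $K_0\le K\le\sqrt{L/6}$. If level $0$ is covered and $[0,L]$ is $L/(6K)$-dense, then $[K^2\tau,L/2]$ is covered after $O(\tau)$ rounds with probability $1-O(e^{-\lambda^3}/K)$.*

### 4.3 Final Proof

*Proof of Theorem 1.* Take $\lambda_0=1$ and $K=K_0$, and take $\varepsilon\le1$ from Lemma 4. Note that $\tau\ge\lambda^3$.

If $\tau>\varepsilon L$, then growing $0$ and $L$ by $\tau/\varepsilon$ covers the front. Otherwise, apply Lemma 4, then Lemma 6 and its mirror image, and finally grow $0$ and $L$ by $K^2\tau$. In both cases there are constants $C_1,C_2,c_1>0$ with
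$$\Pr[T>C_1\lambda M^{4/3}]\le C_2e^{-c_1\lambda^3}\qquad(1\le\lambda\le M^{1/20}).\tag{1}$$
Rescaling $\lambda$ gives the tail bound, where bounded values of $\lambda$ are handled by enlarging $C$.

For a suitable constant $\lambda$, the right side of (1) is at most $\frac12$. The optima are never lost, so (1) applies again after a failure. Hence $\Pr[T>jC_1\lambda M^{4/3}]\le2^{-j}$ for all $j\in\mathbb N$. This bounds the expectation. It also shows that $T/M^{4/3}$ is uniformly integrable. □

## 5 Runtime of SEMO and GSEMO: Lower Bound

**Theorem 7.** *Consider the SEMO or GSEMO with uniform crossover and $p_c,1-p_c=\Omega(1)$ in one of the following settings:*

1. *OneMinMax with initial population $\{0^n,1^n\}$;*
2. *COCZ with an initial population consisting of one Pareto optimum for each level in $\{0\}\cup[L/2,L]$.*

*Then there is a constant $C$ such that $\Pr[T>\lambda n^{4/3}]\ge e^{-C\lambda^3}$ for all $1\le\lambda\le n^{1/20}$. In particular, $\mathrm E[T]=\Theta(n^{4/3})$, and $T=\Omega(n^{4/3}\log^{1/3}n)$ with probability at least $n^{-1/2}$.*

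In a population of linear size, two parents near level $0$ are rarely selected together. The difficulty lies in the beginning of the run, when the population is small and such pairs are likely.

### 5.1 First Phase

Consider OneMinMax in continuous time, started from $\{0^n,1^n\}$. Let $\sigma(q)$ be the first time at which $|A|\ge q$.

**Lemma 8.** *For $2\le q\le n^{0.45}$, we have $\mathrm E[\sigma(q)]=O(\log q)$. Moreover, there is a constant $\delta>0$ with $\mathrm E[\sigma(\delta n)]=O(n^{0.005}\log^4n)$.*

This growth is fast enough to leave a gap near each end of the front.

**Lemma 9 (First Phase).** *W.h.p., at time $n^{0.01}$ we have $|A|\ge\delta n$, and no $i\in A$ satisfies $n^{0.03}\le\min\{i,n-i\}\le n^{0.39}$.*

### 5.2 Second Phase

Such a gap closes slowly.

**Lemma 10 (Second Phase).** *Let $\delta>0$ be a constant. Start the (G)SEMO on either benchmark with $|A|\ge\delta n$ and with no individual whose level is in $[n^{0.03},n^{0.39}]$. Then $\Pr[T>\lambda n^{4/3}]\ge e^{-O(\lambda^3)}$ for $1\le\lambda\le n^{1/20}$.*

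### 5.3 Final Proof

*Proof of Theorem 7.* In the second setting, Lemma 10 applies directly. In the first, Lemma 9 shows that w.h.p. the run passes through a population to which Lemma 10 applies, and the Markov property gives the tail bound. The last two claims follow by taking $\lambda=1$ together with Theorem 1, and by taking $\lambda=(\ln n/(2C))^{1/3}$. □

## 6 Runtime of SEMO and GSEMO: Limit Law

On OneMinMax, the runtime is decided by the $O(n^{1/3})$ levels next to each end of the front. The following process describes one end.

**Definition 11.** Let $\Pi$ be a Poisson point process of intensity $1$ on $(0,\infty)^3$, and let $R>0$. Declare $(0,0)$ a *seed*, and put
$$C_t^R=[R,\infty)\ \cup\bigcup_{\text{seeds }(s,z),\ s\le t}[z,\,z+t-s].$$
Go through the points $(s,x,y)\in\Pi$ with $x+y<2R$ in order of increasing $s$. Declare $(s,\frac{x+y}2)$ a seed if $x$ and $y$ lie in the set $C_s^R$ formed from the earlier seeds. Let $\Theta_R=\inf\{t: C_t^R=[0,\infty)\}$.

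Clearly $\Theta_R\le R$. Induction over the points of $\Pi$ shows that $C_t^{R'}\subseteq C_t^R$ for $R'>R$. Hence $\Theta_R$ increases to a limit $\Theta$ as $R\to\infty$. Define $\Theta_R'$ and $\Theta'$ from an independent copy $\Pi'$ of $\Pi$, and let
$$Z_R=\max\{\Theta_R,\Theta_R'\},\qquad Z=\max\{\Theta,\Theta'\},\qquad\gamma=\mathrm E[Z].$$

We also need the speed of mutation. Let $J=1$ for the SEMO, and let $J$ be Poisson distributed with mean $1$ for the GSEMO. For $i\in\mathbb Z$ and $d\ge1$, give the arc $(i,i+d)$ an independent exponential length of rate $\Pr[J=d]$, omitting arcs of rate zero. Let $\theta(a,b)$ be the length of a shortest path from $a$ to $b$, and let $v=\lim_{k\to\infty}k/\theta(0,k)$. By Lemma 18, this limit is almost surely a constant. It equals $1$ for the SEMO and lies in $[1,\frac32]$ for the GSEMO.

**Theorem 12.** *Consider the SEMO or GSEMO with uniform crossover and fixed $p_c\in(0,1)$ on OneMinMax, started from $\{0^n,1^n\}$. Then $0<\gamma<\infty$, and*
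$$\big(v^2p_c(1-p_c)^2\big)^{1/3}\,\frac{T}{n^{4/3}}\ \longrightarrow\ Z$$
*in distribution. The expectation of the left side tends to $\gamma$. Consequently, $p_c=\frac13$ is the unique minimizer of $\lim_{n\to\infty}\mathrm E[T]/n^{4/3}$.*

Compared with $p_c=\frac13$, the rate $\frac12$ asymptotically costs a factor of about $1.06$, and the rate $0.9$ a factor of about $2.54$.

We work in continuous time and write $\mathcal T$ for the time at which the front is covered. Our units of time and length are
$$\tau_*=\Big(\frac{n+1}{v^2p_c(1-p_c)^2}\Big)^{1/3},\qquad\ell_*=(1-p_c)v\tau_*.$$
They satisfy $\ell_*^2\tau_*=(n+1)/p_c$.

### 6.1 First Phase

On this time scale, the interior of the front is covered almost immediately.

**Lemma 13 (First Phase).** *For each $\varepsilon>0$ there is an $R$ such that, starting from $\{0^n,1^n\}$, the interval $[R\ell_*,n-R\ell_*]$ is covered at time $\varepsilon\tau_*$ with probability at least $1-\varepsilon$.*

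### 6.2 Second Phase

**Lemma 14 (Second Phase).** *Fix $R,t>0$.*

*(a) Uniformly over all initial populations that cover $0$, $n$, and $[R\ell_*,n-R\ell_*]$, we have $\Pr[\mathcal T\le t\tau_*]\ge\Pr[Z_R<t]-o(1)$.*

*(b) Starting from $\{0^n,1^n\}$, we have $\Pr[\mathcal T>t\tau_*]\ge\Pr[Z_R>t]-o(1)$.*

### 6.3 Final Proof

*Proof of Theorem 12.* Letting $R\to\infty$ in Lemma 14(b) gives $\liminf_n\Pr[\mathcal T>t\tau_*]\ge\Pr[Z>t]$. Given $\varepsilon>0$, take $R$ from Lemma 13. By Lemma 14(a) and the Markov property,
$$\limsup_n\Pr[\mathcal T>(t+\varepsilon)\tau_*]\le\varepsilon+\Pr[Z_R\ge t]\le\varepsilon+\Pr[Z\ge t].$$
Since $Z_R\le R$, the first inequality shows that $\mathcal T/\tau_*$ is tight. Hence $Z$ is finite almost surely, and $\mathcal T/\tau_*\to Z$ in distribution.

Let $A_s$ be the covered set at time $s$. By construction, $\int_0^{\mathcal T}|A_s|\,ds=E_1+\dots+E_T$. Since $T\ge n-1$, the strong law of large numbers shows that this sum divided by $T$ tends to $1$ in probability. By Lemma 13, for each fixed $\varepsilon>0$, w.h.p. $n-\sqrt n\le|A_s|\le n+1$ for all $s\ge\varepsilon\tau_*$. Therefore $(T-n\mathcal T)/(n\tau_*)\to0$ in probability, which proves the convergence in distribution.

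The uniform integrability from Section 4.3 gives the convergence of the expectations and $\gamma<\infty$. With probability $e^{-2}$, no point of $\Pi$ has $s\le1$ and $x+y<2$. In this case $\Theta_1=1$, so $\gamma>0$. Finally, $p_c(1-p_c)^2$ has its unique maximum on $(0,1)$ at $\frac13$. □

## 7 Runtime of NSGA-II

**Theorem 15.** *Consider the NSGA-II of Section 2.3 with $N\ge4(n+1)$ and $p_c,1-p_c=\Omega(1)$ on OneMinMax or COCZ. Let the initial population contain both single-objective optima. Then $\mathrm E[T]=O(N^{4/3})$, and $T=O(N^{4/3}\log^{1/3}n)$ with probability $1-o(n^{-1})$.*

*Proof.* Let $M=N$, and let a round be one generation. The rates in (P) follow from uniform parent selection.

The survival part of (P) is the argument of Zheng & Doerr (2023, Lemma 1). Pareto optima have rank $1$. Within this rank, either objective value determines the objective vector. So there are at most $n+1$ vectors, and the individuals sharing a vector form a block in both sortings. Exactly the individuals at an end of a block in one of the sortings have positive crowding distance. There are between one and four of them per vector, hence at most $N$ in total, and all of them survive.

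Thus (P) holds, and the proof of Theorem 1 applies with $M=N$. □

## 8 Conclusion

On OneMinMax, the (G)SEMO started from the two optima needs an expected $\Theta(n^{4/3})$ evaluations. Asymptotically all of this time is spent on two gaps of length $O(n^{1/3})$ next to the optima themselves. The limit law describes how these gaps close and identifies $\frac13$ as the best fixed crossover rate.

We have no closed form for $\gamma$ or for the speed $v$ of the GSEMO. Our lower bound for COCZ uses a particular initial population, and we prove no lower bound for the NSGA-II. It would also be interesting to know how much a time-dependent crossover rate can gain.

## A Appendix

### A.1 Material for Section 4

*Proof of Lemma 2.* A Pareto optimum of level $j\le3L/4$ has at least $L/4\ge n/8$ zeros in its last $L$ positions. A mutation flips one of them and nothing else with probability at least $1/(8e)$. So, until the goal is reached, each round extends the covered interval starting at $i$ with conditional probability $\Omega(1)$. A Chernoff bound for $C\ell$ rounds, with $C$ large, gives the first claim. The second is symmetric. □

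*Proof of Lemma 4.* We maintain that after $j$ stages, each multiple of $L/2^j$ in $[0,L]$ has a covered level within distance $j(\tau+\sqrt L)$. This holds for $j=0$.

In a stage, grow these levels by $\tau\le L/4$ toward $L/2$, and then wait $\tau$ rounds. The intervals belonging to two neighboring multiples are crossed at rate $\Omega(\tau^2/M)$. By (C1), each such crossover provides the required level between them with probability at least $\frac12$. So each new multiple is missed with probability $e^{-\Omega(\lambda^3)}$, and each growth fails with probability at most $e^{-\tau}\le e^{-\lambda^3}$.

It suffices to take $j=\lceil\log_2(12K)\rceil$ stages and $\varepsilon=1/(24Kj)$. □

*Proof of Lemma 5.* For $j\ge0$, put
$$K_j=(4/3)^jK,\qquad g_j=r/K_j,\qquad\ell_j=\tau K_j^{-1/8},\qquad w_j=rK_j^{-1/2}.$$
Let $I_0=[r/2,4r]$, and obtain $I_{j+1}$ by shortening $I_j$ by $w_j$ at each end. As $K_0$ is large, $\sum_jw_j\le r/8$. So each $I_j$ contains $[5r/8,31r/8]$. Note also that $r\ge K_0^2$ is large.

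Let $j^*$ be the least $j$ with $g_j<100(\ell_j+\sqrt r)$. For $j\le j^*$, we have $K_j\le\sqrt r\le\sqrt M$. This holds by assumption for $j=0$, and otherwise because $g_{j-1}\ge100\sqrt r$. Consequently,
$$\ell_j\ge\lambda M^{1/4},\qquad\ell_j^4/M\ge\lambda^4M^{1/12}.$$
In particular, growing all covered levels by $\ell_j$ or more fails with probability at most $Me^{-\ell_j}\le e^{-\lambda^3}/M$.

Suppose that $I_j$ is $g_j$-dense and $\ell_j\le r/4$. Since $4r+g_j+\ell_j\le3L/4$, growing all covered levels upward by $\ell_j$ ensures that
$$\text{each }u\in I_j\text{ has at least }\ell_j\text{ covered levels within distance }g_j+\ell_j.\tag{2}$$

*Stages $j<j^*$.* Assume that $I_j$ is $g_j$-dense, and establish (2). We make $I_{j+1}$ $g_{j+1}$-dense.

Fix $u\in I_{j+1}$. The interval $[u-w_j,u+w_j]\subseteq I_j$ contains at least $\sqrt{K_j}/2$ disjoint windows of length $3g_j$. By (2), it contains at least $\ell_j\sqrt{K_j}/2$ covered levels $i$. For each of them, (2) provides $\ell_j$ covered levels $k$ within distance $g_j+\ell_j$ of $2u-i\in I_j$. Each such pair has $H\le9r$. By (C1), with probability at least $\frac12$ its offspring is within distance
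$$(g_j+\ell_j)/2+3\sqrt r\le0.55\,g_j$$
of $u$. Offspring this close to $u$ thus appear at rate $\Omega(\ell_j^2\sqrt{K_j}/M)$.

Choose $O(K_j)$ targets $u\in I_{j+1}$ such that each point of $I_{j+1}$ is within $0.2g_j$ of one of them. The probability that some target is missed for $\ell_j$ rounds is at most
$$O(K_j)\exp\big(-\Omega(\lambda^3K_j^{1/8})\big)\le e^{-\lambda^3}/K_j,$$
by the choice of $K_0$. If no target is missed, then $I_{j+1}$ is $\frac34g_j$-dense, as required.

*Stage $j^*$.* Write $g=g_{j^*}$ and $\ell=\ell_{j^*}$. Suppose first that $\ell\ge\sqrt r$, so that $g\le200\ell$. Each level $u\in[3r/4,3r]$ has a covered level in $[u-2g,u]$. Growing all covered levels by $400\ell$ therefore covers $[3r/4,3r]$.

Now suppose that $\ell<\sqrt r$. Establish (2), where now $g+\ell\le201\sqrt r$. Fix a level $u\in[0.74r,3r]$. By (2), the interval $[u-r/10,u-r/20]$ contains $\Omega(\ell\sqrt r)$ covered levels $i$. Each of them has $\ell$ covered partners $k$ within distance $201\sqrt r$ of $2u-i$. These pairs satisfy $r/20\le H\le9r$ and $|\mu-u|=O(\sqrt H)$. By (C3), level $u$ is created at rate $\Omega(\ell^2/M)$.

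Hence, for each level $u'\in[3r/4,3r]$, the interval $[u'-\ell,u']$ receives an offspring within $\ell$ rounds, except with probability $\exp(-\Omega(\ell^4/M))\le e^{-\lambda^3}/M^2$. A final growth by $\ell$ covers all these levels $u'$.

In total, we use $O(\sum_j\ell_j)=O(\tau K^{-1/8})$ rounds. The failure probability is $O(\sum_je^{-\lambda^3}/K_j)=O(e^{-\lambda^3}/K)$. □

*Proof of Lemma 6.* Lemma 5 with $r=L/6$ covers $[L/8,L/2]$. If $K^2\tau\ge L/8$, we are done. Otherwise, cover $[0,\tau]$ by Lemma 2, which fails with probability at most $e^{-\tau}\le e^{-\lambda^3}/M$.

Suppose that $[r,4r]$ is covered, where $K^2\tau\le r\le L/8$. Put $K_r=\sqrt{r/\tau}\in[K,\sqrt r]$ and $g=r/K_r=\tau K_r=\sqrt{r\tau}$. For $u\in[r/2,r]$, the covered intervals $[0,\tau]$ and $[2u,2u+g/2]$ are crossed at rate $\Omega(\tau^2K_r/M)$. By (C1), with probability at least $\frac12$ the offspring is within distance $g/4+\tau/2+2\sqrt r\le g/2$ of $u$.

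Choose $O(K_r)$ targets such that each point of $[r/2,r]$ is within $g/2$ of one of them. After $\tau K_r^{-1/8}$ rounds, $[r/2,4r]$ is then $g$-dense, except with probability
$$O(K_r)\exp\big(-\Omega(\lambda^3K_r^{7/8})\big)\le e^{-\lambda^3}/K_r.$$
Lemma 5 now covers $[r',4r']$ for $r'=3r/4$. The whole step takes $O(\tau K_r^{-1/8})$ rounds and fails with probability $O(e^{-\lambda^3}/K_r)$.

Repeat this step, starting from $r=L/8$, until $r<K^2\tau$. Read backward, the values $K_r$ form a geometric sequence with ratio $\sqrt{4/3}$ whose first term is at least $K$. Summing the durations and failure probabilities gives the claim. □

### A.2 Material for Section 5

Except in the proof of Lemma 10, we consider OneMinMax in continuous time.

#### A.2.1 Growth of the Population

Let $\nu(i,j)$ be the probability that crossover of the current individuals of levels $i$ and $j$ yields an uncovered level. The next lemma says that a small set of levels cannot be nearly closed under crossover, whatever the genotypes are. Its proof is a path argument in the style of Jerrum & Sinclair (1989), applied to a de Bruijn graph.

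**Lemma 16.** *Let $a<b$ be covered levels with $b-a=\Omega(n)$ and $|A|\le(b-a)/100$. Let $A'=A\cap[a,b)$. Then*
$$\sum_{i\in A'}\big(\nu(i,a)+\nu(i,b)\big)=\Omega(|A'|/\log^2n).$$

*Proof.* Divide $[a,b)$ into $2^k$ half-open blocks of equal length $w\in[\sqrt n/\ln n,\,2\sqrt n/\ln n]$. Number them from left to right by $k$-bit integers. Call a block *full* if at least half of its levels are covered, and *sparse* otherwise. At most $2|A|/(w-1)\le2^k/10$ blocks are full.

For $\xi\in\{0,1\}$, the *step* $(u,\xi)$ leads from block $u$ to block $\lfloor u/2\rfloor+\xi2^{k-1}$. If $i$ lies in block $u$, then this target block contains $(i+a)/2$ for $\xi=0$ and $(i+b)/2$ for $\xi=1$.

Let $q=\lceil\log_2(10k)\rceil$. Call the step *long* unless the $q$ leading bits of $u$ all equal $\xi$. For a long step, the two parent levels differ by at least $2^{-q}(b-a)=\Omega(n/\log n)$. An *exit* is a long step into a sparse block.

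Let $u_0$ be the block of a uniformly random element of $A'$. Take $k$ steps with independent fair bits $\xi_1,\dots,\xi_k$, visiting the blocks $u_1,\dots,u_k$. The block $u_k$ is uniformly distributed. All steps are long if $\xi_1$ differs from the leading bit of $u_0$ and no $q+1$ consecutive bits $\xi_t$ agree. So, with probability at least $\frac12-k2^{-q}-\frac1{10}\ge0.3$, all steps are long and $u_k$ is sparse. In this case, the first step into a sparse block is an exit, and it either is step $1$ or starts in a full block.

The walk is doubly stochastic, so $\Pr[u_t=u]\le(w+1)/|A'|$ for all $t$ and $u$. For a full block $u$, this is at most $3\Pr[u_0=u]$. If $p$ is the probability that step $1$ is an exit, a union bound over the steps therefore gives $0.3\le3kp$.

Thus at least $|A'|/(5k)$ of the pairs $(i,a)$ and $(i,b)$ correspond to exits. Each of them has $\Omega(w)$ uncovered levels within distance $w\le\sqrt H$ of its midpoint. By (C3), each contributes $\Omega(w/\sqrt n)=\Omega(1/\log n)$ to the sum. □

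Let $\operatorname{out}(D)$ be the minimum of $|A\setminus I|$ over all closed real intervals $I$ of length $D$. This quantity never decreases over time.

**Lemma 17.** *Let $m\ge1$ and $s\ge2$ be integers, and suppose that $\operatorname{out}(D)\ge m$.*

*(a) If $D\ge n^{0.95}$, then the expected time until $\operatorname{out}(D/20)\ge sm$ or $|A|\ge n^{0.45}$ is $O(s)$.*

*(b) If $D=\Omega(n)$, then the expected time until $\operatorname{out}(D/20)\ge sm$ or $|A|\ge D/100$ is $O(s\log^4n)$.*

*Proof.* All estimates refer to times before the respective goal is reached. We first wait until $|A|\ge Q$, where $Q=2sm$ in (a) and $Q=2sm\lceil\ln^2n\rceil$ in (b).

In (a), each covered level has at least $m$ covered levels at distance more than $D/2$. Such pairs are crossed at a total rate of at least $p_cm$. By (C2), their offspring has an already covered level with probability $O(n^{0.45}D^{-1/2})=o(1)$. So $|A|$ grows at rate $\Omega(m)$, and the expected wait is $O(s)$.

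In (b), for $1\le j\le\lceil m/4\rceil$, let $a_j$ and $b_j$ be the $j$-th smallest and the $j$-th largest covered level. The interval $[a_j,b_j]$ misses fewer than $m$ covered levels, so $b_j-a_j>D$. Since $m<|A|$, the interval $[a_j,b_j)$ contains at least half of $A$. Each ordered pair is crossed at rate $p_c/|A|$. Summing Lemma 16 over $j$ thus shows that $|A|$ grows at rate $\Omega(m/\log^2n)$. The expected wait is $O(s\log^4n)$.

After this wait, fix an interval $I$ of length $D/20$ that misses fewer than $sm$ covered levels. Let $I^*$ be the concentric interval of length $3D/20$. At each later time, some interval of length $D/20$ misses fewer than $sm$ covered levels. It meets $I$, because $Q\ge2sm$, and hence lies in $I^*$. So fewer than $sm$ covered levels ever lie outside $I^*$, and at least half of $A$ lies inside.

Fix $m$ covered levels at distance more than $D/2$ from the center of $I^*$. They are crossed with a uniformly random partner from $A\cap I^*$ at a total rate of at least $p_cm/2$. Such parents have $H=\Omega(D)$, and their midpoint is at distance at least $17D/80$ from the center. By (C1), the offspring lies outside $I^*$ with probability $1-o(1)$.

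It hits an already covered level outside $I^*$ with probability $o(1)$. In (a), this follows from (C2) as before. In (b), fix the outer parent and a level. Distinct partners give distinct midpoints in $\frac12\mathbb Z$, so the second bound in (C2) sums to $O(\log n)$ over the partners. The probability in question is therefore $O(sm\log(n)/Q)=o(1)$.

Thus $|A\setminus I^*|$ grows at rate $\Omega(m)$. Since it stays below $sm$ until the goal is reached, the remaining expected time is $O(s)$. □

*Proof of Lemma 8.* Initially, $\operatorname{out}(n/2)\ge1$. We apply Lemma 17 with $m=s^k$ and $D=20^{-k}n/2$ for $k=0,1,\dots$

For the first claim, use part (a) with $s=20^{10}$ for the $O(\log q)$ values of $k$ with $s^k<q$. These satisfy $D\ge n^{0.955}/2\ge n^{0.95}$. For the second claim, use part (b) with $s=\lceil n^{1/200}\rceil$ for $k<200$, and let $\delta=20^{-200}/200$. □

#### A.2.2 The Gap Near the Ends

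By (C1) with $H\le2\mu$, a crossover offspring $z$ satisfies $|\operatorname{lv}(z)-\mu|\le\sqrt\mu\ln n$, except with probability $2e^{-\ln^2n}$. A mutation flips more than $\ln n$ bits with probability $n^{-\omega(1)}$. For a mutation, let $\mu$ be the level of the parent. Then w.h.p. each of the first $n^2$ offspring satisfies
$$\big|\sqrt{\operatorname{lv}(z)}-\sqrt\mu\big|\le\ln n.\tag{3}$$
W.h.p. these include all offspring created up to time $\sqrt n$.

*Proof of Lemma 9.* By symmetry, it suffices to treat the end at level $0$. Let $t_1=\ln n\sqrt{\ln\ln n}$ and $t_2=n^{0.01}$. By Lemma 8 and Markov's inequality, w.h.p.
$$\sigma(\ln^7n)\le\sqrt{\ln n},\qquad\sigma(n^{0.45})\le t_1,\qquad\sigma(\delta n)\le t_2.\tag{4}$$

*Depth.* The initial individuals have depth $0$. The depth $d(x)$ of an offspring exceeds the largest depth of its parents by one. Let $U_t$ be the sum of $2^{d(x)}$ over all individuals seen by time $t$. Its drift is at most $2(1-p_c)U_t+4p_cU_t\le4U_t$, so $\mathrm E[U_t]\le2e^{4t}$. Hence w.h.p. all depths are at most $7t_1$ at time $t_1$ and at most $7t_2$ at time $t_2$.

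*Pure individuals.* Call the initial individual $0^n$ *pure* and the initial individual $1^n$ *impure*. An offspring is pure exactly if all its parents are. By (3) and induction, a pure $x$ has $\operatorname{lv}(x)\le(d(x)\ln n)^2$. So w.h.p. both the levels of the pure individuals and their number in the population are less than $\ln^5n$ until time $t_1$, and less than $n^{0.03}$ until time $t_2$.

Let $\phi_t$ be the fraction of pure individuals in the population. With (4), w.h.p.
$$\int_0^{t_1}\phi_t\,dt\le\sqrt{\ln n}+t_1/\ln^2n\le2\sqrt{\ln n}.$$

*Impure individuals until $t_1$.* Let $\kappa(1^n)=0$. For an impure offspring $x$, let $\kappa(x)$ be the largest value of $\kappa$ among its impure parents, plus one if it also has a pure parent. By (3) and induction,
$$\sqrt{\operatorname{lv}(x)}\ge\sqrt{n2^{-\kappa(x)}}-d(x)\ln n.\tag{5}$$
Put $B=\sqrt{\ln n}$, and let $Y_t$ be the sum of $B^{\kappa(x)}$ over all impure individuals seen by time $t$. Offspring with only impure parents contribute a drift of at most $2Y_t$. Crossovers of a pure and an impure parent contribute at most $2B\phi_tY_t$. Hence
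$$Y_t\exp\Big(-\int_0^t(2+2B\phi_s)\,ds\Big)$$
is a nonnegative supermartingale starting at $1$. W.h.p. it is at most $n$ at time $t_1$, and so $Y_{t_1}\le n^5e^{2t_1}$. Then every value of $\kappa$ is $O(t_1/\ln B)=o(\log n)$. By (5), all impure individuals seen by time $t_1$ have level $n^{1-o(1)}$.

*Impure individuals until $t_2$.* After time $t_1$, and while the above bounds hold, a pure individual is crossed with one of level at most $n^{0.4}$ at rate $O(n^{0.03+0.4-0.45})=O(n^{-0.02})$. W.h.p. this does not happen before time $t_2$. By (3) and induction, every impure $x$ seen by time $t_2$ then satisfies
$$\sqrt{\operatorname{lv}(x)}\ge\sqrt{n^{0.4}/2}-d(x)\ln n.$$
Since $d(x)\le7t_2$, its level exceeds $n^{0.39}$. □

*Proof of Lemma 10.* Let $t=\lceil\lambda n^{4/3}\rceil$ and $\ell=\lceil12t/(\delta n)\rceil=\Theta(\lambda n^{1/3})$. Since $\frac13+\frac1{20}<0.39$, initially no individual has its level in $[\ell,5\ell]$.

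Call an iteration *low* if it crosses two parents of level at most $20\ell$. The population always has at least $\delta n$ members and at most one per level. So each iteration is low with conditional probability $O(\ell^2/n^2)$. With probability at least $e^{-O(t\ell^2/n^2)}=e^{-O(\lambda^3)}$, none of the first $t$ iterations is low.

Give an individual $x$ the weight $e^{-|\operatorname{lv}(x)-3\ell|}$. Let $W_j$ be the total weight of the population after $j$ iterations if none of them was low, and $W_j=0$ otherwise. Then $W_0\le(n+1)e^{-2\ell}$.

A mutation flipping $F$ bits gives an offspring of at most $e^F$ times the weight of its parent, and $\mathrm E[e^F]\le e^{e-1}<6$. A crossover that is not low has $\mu\ge10\ell$. By (C1), its offspring has level below $5\ell$ with probability at most $2e^{-\mu/4}\le e^{-2\ell}$. Therefore
$$\mathrm E[W_{j+1}]\le\Big(1+\frac6{\delta n}\Big)\mathrm E[W_j]+2e^{-2\ell}.$$
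This gives $\mathrm E[W_t]\le(n+1+2t)e^{-2\ell}e^{\ell/2}\le e^{-\ell}$.

If none of the first $t$ iterations is low and $T\le t$, then level $3\ell$ is covered and $W_t\ge1$. Hence $\Pr[T>t]\ge e^{-O(\lambda^3)}-e^{-\ell}$. The claim follows because $\lambda^3=o(\ell)$. □

### A.3 Material for Section 6

Write $h=n^{1/3}$ and $\beta=1-p_c$. Both $\tau_*$ and $\ell_*$ are $\Theta(h)$.

#### A.3.1 Analysis of the First Phase

*Proof of Lemma 13.* We first show that for each constant $K$, w.h.p. $[0,n]$ becomes $n/(6K)$-dense in time $o(h)$.

Let $s=h/\ln n$ and $m_j=\lceil n^{0.1}\ln^{-4j}n\rceil$. Call a point $u$ *$j$-heavy* if within distance $jn^{0.6}$ of $u$ there are $m_j$ covered levels with pairwise distances greater than $2s$. A $j$-heavy point is also $(j+1)$-heavy. By Lemma 9, w.h.p. $|A|\ge\delta n$ at time $n^{0.01}$. By the pigeonhole principle, some $u_0\in[\delta n/4,n-\delta n/4]$ then has $\Omega(n^{0.6})$ covered levels within distance $n^{0.6}$, so it is $1$-heavy.

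Start with the grid $\{0,u_0,n\}$. We maintain that before stage $j\ge1$, all grid points other than $0$ and $n$ are $j$-heavy. In stage $j$, grow all covered levels by $s$ toward $n/2$. Of two neighboring grid points $u$ and $u'$, one is $j$-heavy, and the other has a covered level within distance $jn^{0.6}$. The intervals grown from these levels near $u$ and near $u'$ are crossed at rate $\Omega(m_js^2/n)$, and the parents have $H=\Omega(n)$.

By (C1), such an offspring is within distance $(j+1)n^{0.6}$ of $(u+u')/2$ with probability $1-o(1)$. By (C2), it is within distance $2s$ of one of at most $m_{j+1}$ previously collected levels with probability $O(n^{0.1}s/\sqrt n)=o(1)$. So $(u+u')/2$ becomes $(j+1)$-heavy in expected time
$$O\big(m_{j+1}n/(m_js^2)\big)=O(h/\ln^2n)=o(s).$$
Add all these midpoints to the grid. A constant number of stages gives the required density, w.h.p. in time $O(s)=o(h)$.

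Now choose $\lambda=\lambda_0$ so small that the time in Lemma 6 is at most $\varepsilon\tau_*/2$. Then choose a constant $K\ge K_0$ so large that the failure probability in Lemma 6 is at most $\varepsilon/4$. Applying that lemma at both ends covers $[K^2\tau,n-K^2\tau]$, and $K^2\tau\le R\ell_*$ for a suitable constant $R$. □

#### A.3.2 Analysis of the Second Phase

We use a graphical construction (Harris, 1978). The law of the level change caused by a mutation depends only on the level of the parent. Give each level an independent Poisson process of *marks* of rate $\beta$, where each mark carries a jump drawn from this law. A mark is executed if its level is covered, and the genotype of the offspring is then sampled conditionally on the jump.

The *cluster* of a level $z$, started at a given time, is the set of levels reachable from $z$ along later marks in chronological order. The covered set is the union of the clusters of the initial levels and of the crossover offspring. W.h.p. no mark in a given period of length $O(h)$ jumps by more than $\ln n$.

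**Lemma 18.** *The limit $v$ exists almost surely and is a constant with $1\le v\le\mathrm E[J(J+1)/2]$. For each constant $C$ there is an $\eta=o(h)$ such that the following holds w.h.p., uniformly in $z\le Ch$. At every age $t\le Ch$, the cluster of $z$ contains all levels in $[z,z+\beta vt-\eta]$ and is contained in $[z,z+\beta vt+\eta]$.*

*Proof.* The distances $\theta(a,b)$ are nonnegative and integrable, and $\theta(a,c)\le\theta(a,b)+\theta(b,c)$ for $a<b<c$. They are stationary and ergodic under shifts, since the families of arc lengths leaving the different integers are i.i.d. For such a family, the subadditive ergodic theorem (Kingman, 1973) states that $\theta(0,k)/k$ converges almost surely to a finite constant. Call this constant $1/v$, allowing $v=\infty$ for now.

By memorylessness, the set $\{k\ge0:\theta(0,k)\le t\}$ evolves like an *ideal cluster*, whose marks have rate $1$ and jumps distributed as $J$. Its maximum divided by $t$ tends to $v$. Following a single chain of marks gives $v\ge\mathrm E[J]=1$. The maximum has drift at most $\sum_{d\ge0}\mathrm E[(J-d)^+]=\mathrm E[J(J+1)/2]$, so Fatou's lemma gives the upper bound on $v$. The almost sure convergence of $\theta(0,k)/k$ now yields both inclusions, with some $\eta=o(h)$, for the ideal cluster with mark rate $\beta$.

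At a level $O(h)$, a mutation flips a one-bit with probability $O(h/n)$. The number of flipped bits has total variation distance $O(1/n)$ from $J$. So we can couple the true and the ideal jump of each such mark to differ with probability $O(h/n)$. W.h.p. all relevant jumps of both kinds have size at most $\ln n$.

As long as the two clusters agree and satisfy the inclusions, a differing mark can separate them only if it occurs at a member within distance $\ln n$ of a non-member. There are $O(\eta+\ln n)=o(h)$ such members. The probability of a separation by age $Ch$ is thus at most $o(h)\cdot O(h)\cdot O(h/n)+o(1)=o(1)$. □

*Proof of Lemma 14.* Give each ordered pair of levels a Poisson process of crossover *attempts* of rate $p_c/(n+1)$. An attempt is executed if both levels are covered. In addition, each covered pair undergoes *extra* crossovers at rate $p_c/|A|-p_c/(n+1)$. Together with the marks, this realizes the algorithm.

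For pairs of levels below $n/2$, we obtain the attempts from $\Pi$. A point $(s,x,y)$ gives an attempt at time $s\tau_*$ on the pair $(\lfloor x\ell_*\rfloor,\lfloor y\ell_*\rfloor)$. The rate is correct because $\ell_*^2\tau_*=(n+1)/p_c$. At the other end of the front, we use $\Pi'$ in the mirrored way. It suffices to compare the end at level $0$ with $C^R$.

Only finitely many points of $\Pi$ have $s\le t$ and $x,y\le3R+1$. By (3), w.h.p. each executed attempt among them creates a level $(\frac{x+y}2+o(1))\ell_*$. The marks are independent of $\Pi$, and future marks are independent of the past. We can therefore condition on $\Pi$ and apply Lemma 18 to level $0$ and to each of these offspring. By dominated convergence, the resulting statements also hold w.h.p. without the conditioning. In the units $\tau_*$ and $\ell_*$, these clusters grow to the right at speed $1$, up to an error of $o(1)$.

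*(a)* Almost surely, no point $(s,x,y)$ considered in Definition 11 has $x$ or $y$ at an endpoint of one of the intervals present just before time $s$. So if the point creates a seed, then $x$ and $y$ are interior points of such intervals. By induction over time, w.h.p. both parent levels are covered and the attempt is executed. Thus each seed up to time $t$ has a corresponding cluster in the run.

Suppose that $\Theta_R<t'<t$. At time $t'$, finitely many closed intervals cover $[0,\infty)$. For each $u>0$, one of them contains a left neighborhood of $u$, and at time $t$ this interval contains $u$ in its interior. By compactness, the intervals at time $t$ still cover $[0,\infty)$ if all endpoints other than $0$ are moved by a sufficiently small amount. The cluster of level $0$ starts exactly at $0$. Hence w.h.p. all levels up to $R\ell_*$ are covered at time $t\tau_*$. None of the estimates depends on the initial population, and (a) follows.

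*(b)* Start the construction at time $n^{0.01}$, and measure time from there. We work on the event of Lemma 9. We claim that w.h.p., for all $s\le t$, every level covered at time $s\tau_*$ is within distance $o(\ell_*)$ of $\ell_*C_s^R$. We go through the possible origins of clusters.

*Extra crossovers with both parent levels at most $3R\ell_*$.* We have $|A|\ge\delta n$ throughout. By Lemma 13, $|A|/n\to1$ in probability at time $s\tau_*$ for each $s>0$. By bounded convergence, the expected number of these crossovers is $O(\ell_*^2\tau_*)\cdot o(1/n)=o(1)$. So w.h.p. there are none.

*Initial levels below $n^{0.03}$.* Add independent auxiliary marks at negative times, and start a cluster from level $0$ at time $-(\eta+n^{0.03})/(\beta v)$. By Lemma 18, w.h.p. it contains all these levels at time $0$, and hence it contains their clusters afterward. At time $s\tau_*$, it lies in $[0,(s+o(1))\ell_*]$.

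*Levels at least $(R-o(1))\ell_*$.* These include all other initial levels. By (3), they also include all offspring of crossovers with a parent level above $3R\ell_*$. Up to time $t\tau_*$, the expected number of marks with a negative jump at levels at most $2R\ell_*$ is $O(h\cdot h\cdot h/n)=O(1)$. W.h.p. there are at most $\ln n$ of them, and all jumps have size at most $\ln n$. So the clusters of all these levels stay above $(R-o(1))\ell_*$.

*Attempts with both levels at most $3R\ell_*$.* Treat the corresponding points $(s,x,y)$ in chronological order. Suppose that $x$ or $y$ lies outside the closed set $C^R_s$ formed from the earlier seeds. Then it has positive distance from this set, so by induction the attempt is not executed. Otherwise, either $(s,\frac{x+y}2)$ is a seed and Lemma 18 applies, or $\frac{x+y}2\ge R$ and the previous case applies.

This proves the claim. If $\Theta_R>t$, then $[0,\infty)\setminus C_t^R$ contains an interval of positive length, so w.h.p. some level is uncovered at time $t\tau_*$. The same holds at the other end if $\Theta_R'>t$, and (b) follows. □
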